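# Quantifying Reproducibility at All Thresholds Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reproducible Sign Rate (RSR) is reported as a curve over rejection thresholds, yet the concentration theorem used to estimate it treats one threshold at a time. Martingale inequalities do not close this gap, because thresholds cut through groups of arbitrarily dependent measurements. We extend the theorem to the largest error over all thresholds. For independent subexperiments, the extension costs a factor of two in Hoeffding's convex comparison, and two is optimal. For subexperiments within a given $\chi^2$ divergence of independence, we determine the worst-case tail probability up to a factor tending to one. We also give an explicit simultaneous bound based on a smaller divergence that is always finite. At confidence levels of 95% and above, this bound is no larger than the original single-threshold bound.

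## 1 Introduction

An experimenter who compares two replicates usually looks at their agreement first and chooses a rejection threshold afterward. A confidence interval for a threshold fixed in advance does not cover that choice.

Loper et al. [2022] measure agreement by the RSR and estimate it by splitting an experiment into weakly dependent subexperiments. Their main technical result, Theorem 3, concerns variables $X_i\in[0,a_i]$ whose joint law has $\chi^2$ divergence $D_\chi$ from the product of its marginals. With $\sigma^2=\sum_i a_i^2/4$, it reads

$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|\ge x\sigma\Big)\le 2\min_{\lambda\ge0}e^{-\lambda x}\big(e^{\lambda^2/2}+\sqrt{D_\chi}\,e^{\lambda^2}\big).\tag{1}$$

In their notation $x=2t\sqrt\xi$. Minimizing each term separately shows that the right side is at least $h+\sqrt{2D_\chi h}$, where $h=2e^{-x^2/2}$.

For a single sum, better tools exist. The inequalities of de la Peña et al. [2006] and Esposito and Mondelli [2023] transfer tail bounds from independent to dependent variables, and Pinelis [2006] supplies a bound of Gaussian order. Loper and Regier [2024] compute the optimal Chernoff bound for independent subexperiments with a given total mean. They also obtain a simultaneous band, but only along unions of *whole* subexperiments, where the error is a martingale. A threshold admits part of each subexperiment, and that structure is lost.

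We bound the largest error over all thresholds, with no assumption on the dependence inside a subexperiment. The key step replaces each subexperiment by a single jump at a random threshold (Section 2.1). Writing $Q$ for the standard normal tail function, we then show that the worst-case probability of an error of size $x\sigma$ at some threshold is

$$\big(1+O(x^{-1/3})\big)\min\Big\{1,\;4Q(x)+2\sqrt{D_\chi Q(x)}\Big\}$$

(Section 2.2). An explicit version needs to control only the dependence among one sampled bit per subexperiment, and it gives simultaneous bounds on the RSR and the Type S error (Section 2.3). Two examples illustrate the gains (Section 3).

## 2 The error across thresholds

Each hypothesis $j$ has a parameter $\theta_j$, a fixed $p$-value $\rho_j$, a fixed proposed sign $\hat Y_j$, and a random sign $Y_j$ from a validation replicate. Let $N(\alpha)=|\{j:\rho_j\le\alpha\}|$. Among these $N(\alpha)$ hypotheses, $\mathrm{RSP}(\alpha)$ is the proportion with $Y_j=\hat Y_j$, and $\mathrm{RSR}(\alpha)$ is its expectation. The Type S error $V(\alpha)$ is the proportion with $\hat Y_j\ne\operatorname{sign}\theta_j$.

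Fix a largest threshold $\alpha_0$, label the $n=N(\alpha_0)$ rejected hypotheses in increasing order of $\rho_j$, and let $W_j=\mathbf 1\{Y_j=\hat Y_j\}$. Our theorems allow any variables $W_j\in[0,b_j]$ with $b_j>0$. The subexperiments are an arbitrary partition $P_1,\dots,P_m$ of $\{1,\dots,n\}$. Put

$$p_j=\frac{\mathbb EW_j}{b_j},\qquad a_i=\sum_{j\in P_i}b_j,\qquad \mu_i=\sum_{j\in P_i}b_jp_j,\qquad \sigma^2=\frac14\sum_i a_i^2 .$$

**Definition 1.** The *error process* is $S_k=\sum_{j\le k}(W_j-\mathbb EW_j)$ for $0\le k\le n$. Let $M=\max_kS_k$ and $M^*=\max_k|S_k|$.

Thus $\mathrm{RSP}(\alpha)-\mathrm{RSR}(\alpha)=S_{N(\alpha)}/N(\alpha)$.

**Definition 2.** Let $\tau$ be the law of $W$ and $\nu$ the product of the laws of the vectors $(W_j)_{j\in P_i}$. Let $D_\chi=\int(d\tau/d\nu-1)^2d\nu$, or $\infty$ if the density does not exist.

The setting of Inequality 1 is the case where every $P_i$ is a singleton. For any function $F$, the Cauchy–Schwarz inequality gives

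$$\mathbb E_\tau F\le \mathbb E_\nu F+\sqrt{D_\chi\,\mathbb E_\nu F^2}.\tag{2}$$

This is the decoupling argument of de la Peña et al. [2006].

Throughout, $Z$ is standard normal with density $\varphi$, and $L_k(c)=\mathbb E(Z-c)_+^k$ with $L_0=Q$. Each $L_k$ is log-concave, being a convolution of log-concave functions. All constants in $O(\cdot)$ are absolute.

### 2.1 Independence across subexperiments implies a factor of two

Let $T=\sum_i(a_iB_i-\mu_i)$, where $B_i\sim\mathrm{Bernoulli}(\mu_i/a_i)$ are independent. For independent subexperiments, the bounds of Hoeffding [1963] start from $\mathbb Ef(S_n)\le\mathbb Ef(T)$ for convex $f$. The same variable controls the whole process.

**Theorem 1.** *Suppose the subexperiments are independent. For every nonnegative, nondecreasing, convex $f$,*

$$\mathbb Ef(M)\le2\,\mathbb Ef(T).$$

*The constant 2 cannot be reduced.*

*Proof.* On a bounded interval, $f$ is a uniform limit of nonnegative combinations of the constant 1 and the functions $(y-c)_+$. So it suffices to take $f(y)=(y-c)_+$. Then $f(M)=F(W-\mathbb EW)$, where

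$$F(w)=\max_{0\le k\le n}\Big(g_k+\sum_{j\le k}w_j\Big),\qquad g_0=(-c)_+,\quad g_k=-c\ \ (k\ge1).$$

*Step 1: monotone coupling.* The function $F$ is convex. It is also supermodular. Indeed, suppose $F(w)$ and $F(w')$ are attained at $k\le k'$. Using index $k$ for $w\wedge w'$ and index $k'$ for $w\vee w'$ gives

$$F(w\wedge w')+F(w\vee w')\ge F(w)+F(w').$$

By Jensen's inequality, $\mathbb EF$ does not decrease if each $W_j$ is randomly rounded to $\{0,b_j\}$ with conditional mean $W_j$. Among bounded vectors with given marginals, the comonotone coupling maximizes the expectation of any continuous supermodular function [Tchen, 1980]. Applying this to one subexperiment at a time, we may assume

$$W_j=b_j\mathbf 1\{U_i\le p_j\}\qquad(j\in P_i),$$

with $U_1,\dots,U_m$ independent and uniform on $[0,1]$.

*Step 2: one jump per subexperiment.* Fix $i$ and drop it from the notation. Let $q_j=1-p_j$ and $\bar\mu=a-\mu=\sum_{j\in P}b_jq_j$. If $\mu\bar\mu=0$, the subexperiment is deterministic, and we set $K=0$. Otherwise, given $U$, draw a vector $K\in\mathbb R^n$ as follows, where $j$ ranges over $P$ and $e_j$ is a coordinate vector:

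$$K=\begin{cases}\bar\mu\, e_j&\text{with probability } b_jq_j\mathbf 1\{U\le p_j\}/\bar\mu,\\ -\mu\, e_j&\text{with probability } b_jp_j\mathbf 1\{U>p_j\}/\mu,\\ 0&\text{with the remaining probability.}\end{cases}$$

We must check that the remaining probability is nonnegative. Let $A=\{j\in P:p_j\ge U\}$, and let a subscript restrict the sums $\mu,\bar\mu$ to a subset of $P$. For $j\in A$ and $l\in A^c$ we have $q_jp_l\le p_jq_l$. Summing with weights $b_jb_l$ gives $\bar\mu_A\mu_{A^c}\le\mu_A\bar\mu_{A^c}$. This is equivalent to $\bar\mu_A/\bar\mu+\mu_{A^c}/\mu\le1$, as required.

By construction, $\mathbb E[K_j\mid U]=W_j-\mathbb EW_j$ for $j\in P$. Drawing such a vector $K^{(i)}$ independently for each subexperiment, Jensen's inequality gives

$$\mathbb EF(W-\mathbb EW)\le\mathbb EF\Big(\sum_iK^{(i)}\Big).$$

*Step 3: conditioning on the locations.* After averaging over $U$, the outcomes $\bar\mu e_j$ and $-\mu e_j$ have probabilities $b_jp_jq_j/\bar\mu$ and $b_jp_jq_j/\mu$. Given its location $j$, the jump therefore equals $\bar\mu$ with probability $\mu/a$ and $-\mu$ otherwise. This is the law of $aB-\mu$, whatever the value of $j$.

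Condition on which subexperiments jump and where. The partial sums of $\sum_iK^{(i)}$ are then distributed as those of a subfamily of the independent variables $a_iB_i-\mu_i$, taken in a fixed order. Choi and Klass [1997] proved that independent mean-zero variables satisfy

$$\mathbb E\Big(\max_{0\le k\le r}\sum_{i\le k}X_i-c\Big)_+\le2\,\mathbb E\Big(\sum_{i\le r}X_i-c\Big)_+\qquad(c\in\mathbb R).$$

Apply this to the subfamily. By Jensen's inequality, restoring the omitted summands can only increase the right side. The inequality follows.

For optimality, take singleton subexperiments, fair bits, and $f(y)=y_+$. As $m\to\infty$, Donsker's theorem and uniform integrability give $\mathbb EM/\sigma\to\mathbb E|Z|$ and $\mathbb ET_+/\sigma\to\mathbb EZ_+$. □

In particular, for $y\ge0$,

$$\mathbb P(M\ge y)\le2\inf_{\lambda\ge0}e^{-\lambda y}\,\mathbb Ee^{\lambda T}\le2e^{-y^2/(2\sigma^2)}.\tag{3}$$

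Maximizing the middle expression over all $(\mu_i)$ with a given total yields exactly twice the optimal Chernoff bound of Loper and Regier [2024]. Their bound thus extends to all thresholds at the cost of a factor of two.

### 2.2 The worst case

Passing from convex functions to a tail probability normally loses a further constant. We avoid this loss by setting aside a few subexperiments whose noise smooths the tail event. We need two facts about ordinary independent sums, proved in Appendix A. The second adapts the estimate of Pinelis [2012] for Rademacher sums. We claim no novelty for either.

**Lemma 1.** *There are absolute constants $c_1,C>0$ with the following property. Let $X_i$ be independent and mean-zero, each confined to an interval of length $2s_i$, with $\sum_is_i^2=1$. Then*

*(a) $\log\mathbb Ee^{\lambda X_i}\le z^2/2-c_1\min\{z^2,z^4\}$, where $z=\lambda s_i\ge0$;*

*(b) $\mathbb P(\sum_iX_i\ge x)\le(1+C/x)Q(x)$ for $x\ge1$.*

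**Theorem 2.** *Let $\Pi(x,D)$ be the supremum of $\mathbb P(M^*\ge x\sigma)$ over all $n$, all ranges $b_j$, all partitions, and all laws with $D_\chi\le D$. Uniformly over $x\ge1$ and $D\ge0$,*

$$\Pi(x,D)=\big(1+O(x^{-1/3})\big)\min\Big\{1,\;4Q(x)+2\sqrt{D\,Q(x)}\Big\}.$$

*Proof.* We may assume $x$ exceeds a large absolute constant. Let $g(p)=\min\{1,p+\sqrt{Dp}\}$. This function is nondecreasing, and $g(\theta p)\le\theta g(p)$ for $\theta\ge1$. By Inequality 2 and the symmetry $W_j\mapsto b_j-W_j$, the upper bound follows if independent subexperiments with $\sigma=1$ satisfy

$$\mathbb P(M\ge x)\le\big(2+O(x^{-1/3})\big)Q(x).\tag{4}$$

*Step 1: large subexperiments.* Let $s_i=a_i/2$. If some $s_i^2>1/x$, then Inequality 3 with $\lambda=x$ and Lemma 1(a) give $\mathbb P(M\ge x)\le2e^{-x^2/2-c_1x}\le Q(x)$. So assume every $s_i^2\le1/x$.

*Step 2: early thresholds.* Let $s_i(k)=\frac12\sum_{j\in P_i,\,j\le k}b_j$ and $\eta=4x^{-2}\log x$. Let $k_0$ be the first index with $\sum_is_i(k_0)^2\ge1-\eta$. Inequality 3, applied to the first $k_0-1$ variables, gives

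$$\mathbb P\Big(\max_{k<k_0}S_k\ge x\Big)\le2e^{-x^2(1+\eta)/2}=O(Q(x)/x).$$

*Step 3: nearly completed subexperiments.* Let $r_i=s_i-s_i(k_0)$. Then

$$\sum_ir_is_i\le\sum_i\big(s_i^2-s_i(k_0)^2\big)\le\eta.$$

Hence the indices with $r_i\le2\eta s_i$ carry at least half of $\sum_i s_i^2$. By Step 1, we can choose among them a set $H$ with $v=\sum_{i\in H}s_i^2\in[1/x,2/x]$. It satisfies $\sum_{i\in H}r_i^2\le8\eta^2/x$.

For $k\ge k_0$, write $S_k=G+R_k+S_k'$. Here $G$ collects the terms from $H$ with $j\le k_0$, $R_k$ collects the later terms from $H$, and $S'$ is the error process of the other subexperiments. With $\varepsilon=4\eta\sqrt x$, Inequality 3 gives $\mathbb P(\max_kR_k\ge\varepsilon)\le2e^{-x^2}$.

It remains to bound $\mathbb P(G+M'\ge y)$, where $y=x-\varepsilon$ and $M'=\max_{0\le k\le n}S'_k$ is independent of $G$.

*Step 4: smoothing.* Let $\ell=x^{1/3}$ and $\theta=1+C/\ell$. Define

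$$\psi(z)=Q(z_+)+\varphi(0)(-z)_++(\ell+1-z)_+ .$$

The first two terms extend $Q$ from $[0,\infty)$ along its tangent at zero. So $\psi$ is nonnegative, nonincreasing, and convex, and $\psi(z)\le Q(z)+2(\ell+1-z)_+$. Moreover, $\mathbb P(G\ge z\sqrt v)\le\theta\psi(z)$ for every $z$. This follows from Lemma 1(b) when $z\ge\ell$, and from $\psi(z)\ge1$ otherwise.

Apply Theorem 1 to $f(u)=\psi((y-u)/\sqrt v)$. If $T'$ is the comparison variable for the subexperiments outside $H$, then

$$\mathbb P(G+M'\ge y)\le\theta\,\mathbb Ef(M')\le2\theta\,\mathbb Ef(T').$$

Lemma 1(b) also gives $\mathbb P(T'\ge u)\le\theta\,\mathbb P(\sqrt{1-v}\,Z\ge u)$ for $u\ge\ell$. Integrating against $f'$ yields

$$\mathbb Ef(T')\le f(\ell)+\theta\,\mathbb Ef(\sqrt{1-v}\,Z)\le f(\ell)+\theta Q(y)+2\theta\sqrt x\,L_1(y'),$$

where $y'=(y-(\ell+1)\sqrt v)/\sqrt{1-v}$. We bound the three terms for large $x$.

- Since $(y-\ell)/\sqrt v\ge2x$, we have $f(\ell)\le Q(2x)$.
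- Since $x\varepsilon=16x^{-1/2}\log x$, we have $Q(y)=(1+O(x^{-1/3}))Q(x)$.
- Since $y'\ge(x-o(1))(1+\frac1{2x})\ge x+\frac13$, we have $L_1(y')\le Q(y')\le e^{-x/3}Q(x)$.

This proves Inequality 4.

*Step 5: the lower bound.* Take singleton subexperiments with $b_j=1$, and let $\nu$ be uniform on $\{0,1\}^m$. Let $A=\{M^*\ge x\sigma\}$ and $p=\nu(A)$. Set

$$\tau=(1-\beta)\nu+\beta\,\nu(\cdot\mid A),\qquad\beta=\min\Big\{1,\sqrt{Dp/(1-p)}\Big\}.$$

Flipping all bits preserves $A$, so $\tau$ has fair marginals and their product is $\nu$. Its divergence is $\beta^2(1-p)/p\le D$, and

$$\tau(A)=\min\Big\{1,\,p+\sqrt{Dp(1-p)}\Big\}\ge\sqrt{1-p}\;g(p).$$

As $m\to\infty$, $p$ tends to the probability that Brownian motion leaves $(-x,x)$ by time 1. By reflection, that probability lies between $4Q(x)-4Q(3x)$ and $4Q(x)$. □

To first order, then, arbitrary dependence within subexperiments and arbitrary interleaving of their hypotheses are no worse than a simple random walk.

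### 2.3 Estimation

A confidence band requires explicit constants. It also needs a milder measure of dependence, since $D_\chi$ can grow exponentially with the number of genes. We measure dependence after reducing each subexperiment to one bit.

**Definition 3.** A *probe* is a random vector $J=(J_1,\dots,J_m)$, independent of $W$, with $\mathbb P(J_i=j)=b_j/a_i$ for $j\in P_i$. Its coordinates may be dependent. Given $(W,J)$, draw independent bits $I_i\sim\mathrm{Bernoulli}(W_{J_i}/b_{J_i})$. Let $D_J$ be the $\chi^2$ divergence of the law of $I$ given $J$ from the product $\nu_J$ of its marginals. The *probe divergence* is $D_*=\mathbb ED_J$.

The probe divergence is finite, because a law on $\{0,1\}^m$ is absolutely continuous with respect to the product of its marginals. Also $D_*\le D_\chi$ by data processing, since for each fixed $J$ the bits are generated from separate subexperiments.

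The numerical work is contained in the next lemma, proved in Appendix B.

**Lemma 2.** *Let $X_i=a_i(I_i-\mathbb EI_i)$ for independent bits $I_i$, and let $\sigma^2=\sum_ia_i^2/4$. For every real $c$,*

$$\mathbb E\Big(\max_{0\le k\le m}\sum_{i\le k}X_i-c\Big)_+\le2.88\,\mathbb E(\sigma Z-c)_+ .$$

**Theorem 3.** *For $x>0$, let $c$ solve $\varphi(c)/Q(c)=x$, and put $p(x)=5.76\,Q(c)$. For every law of $W$ and every probe,*

$$\mathbb P(M^*\ge x\sigma)\le p(x)+\sqrt{\min\{2D_*,D_\chi\}\,p(x)}.\tag{5}$$

*Moreover, $p(x)\le15.7\,Q(x)$ for all $x>0$, and $p(x)\le\min\{0.05,\,2e^{-x^2/2}\}$ for all $x\ge2.714$.*

*Proof.* We average over probes, in the manner of Hoeffding's [1963] treatment of U-statistics. Let

$$\tilde S_k=\sum_ia_i(I_i-p_{J_i})\mathbf 1\{J_i\le k\},\qquad F=\Big(\max_k|\tilde S_k|/\sigma-c\Big)_+ .$$

Then $\mathbb E[\tilde S_k\mid W]=S_k$. Since $x-c=L_1(c)/Q(c)>0$, the Markov and Jensen inequalities give

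$$(x-c)\,\mathbb P(M^*\ge x\sigma)\le\mathbb EF.$$

Fix $J$. Under $\nu_J$, both $\tilde S$ and $-\tilde S$ are partial-sum processes of the kind in Lemma 2, so $\mathbb E_{\nu_J}F\le5.76L_1(c)$. The same holds with any $c'$ in place of $c$, and integrating over $c'>c$ gives $\mathbb E_{\nu_J}F^2\le5.76L_2(c)$. Apply Inequality 2 to the bits given $J$, and use $\mathbb E\sqrt{D_J}\le\sqrt{D_*}$:

$$\mathbb P(M^*\ge x\sigma)\le\frac{Q(c)}{L_1(c)}\Big(5.76L_1(c)+\sqrt{5.76D_*L_2(c)}\Big).$$

Log-concavity of $L_2$ means $QL_2\le2L_1^2$, so the right side is at most $p(x)+\sqrt{2D_*p(x)}$. Under $\nu$ we have $D_*=0$, hence $\nu(M^*\ge x\sigma)\le p(x)$. Inequality 2 then gives the version with $D_\chi$.

The Gaussian bound uses a standard conversion [cf. Shorack and Wellner, 1986, pp. 797–799]. Because $x=\mathbb E[Z\mid Z>c]$ and $\log Q$ is concave,

$$\log Q(x)\ge\mathbb E[\log Q(Z)\mid Z>c]=\log Q(c)-1,$$

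and $5.76e<15.7$.

Finally, $L_1/Q$ is nonincreasing, so $dx/dc\le1$. The function $\log Q(c)+x^2/2$ therefore has derivative $x(dx/dc-1)\le0$ in $c$. At $c=2.38$ we have $Q(c)=0.0086563\ldots$ and $x=2.7137\ldots$, so that $p(x)<0.05<2e^{-x^2/2}$. Both bounds on $p(x)$ persist for larger $x$. □

If the right side of Inequality 1 is at most $0.05$, then $x\ge\sqrt{2\log40}>2.714$, and so $p(x)\le h$. In this range, Theorem 3 implies Inequality 1, while treating a larger event and allowing a smaller divergence. For large $x$, Inequality 5 is at most four times the worst case in Theorem 2, once capped at one.

For reproducibility curves we obtain the following.

**Corollary 1.** *Let $a_i$ be the number of hypotheses in subexperiment $i$ rejected at $\alpha_0$. Choose $x$ so that the right side of Inequality 5 is at most $\delta$. With probability at least $1-\delta$, every $\alpha\le\alpha_0$ with $N(\alpha)\ge1$ satisfies*

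$$|\mathrm{RSP}(\alpha)-\mathrm{RSR}(\alpha)|<x\sigma/N(\alpha).$$

*Suppose also that $\mathbb P(Y_j=\hat Y_j)\le1/2$ whenever $\hat Y_j\neq\operatorname{sign}\theta_j$. Then, on the same event,*

$$V(\alpha)\le2-2\,\mathrm{RSP}(\alpha)+2x\sigma/N(\alpha).$$

*Proof.* The first claim holds on $\{M^*<x\sigma\}$. The added assumption gives $\mathrm{RSR}(\alpha)\le1-V(\alpha)/2$, as in Theorem 1 of Loper et al. [2022]. The second claim follows. □

## 3 Examples

### 3.1 Choosing a threshold after validation

Consider 188 independent drug subexperiments, each with 100 rejections at $\alpha_0$. Hoeffding's 95% interval for the single value $\mathrm{RSR}(\alpha_0)$ has half-width $0.099$. A Bonferroni correction for all 18,800 thresholds widens it to $0.190$. Corollary 1 with $x=2.714$ covers every threshold and again has half-width $0.099$ at $\alpha_0$.

At smaller thresholds the band widens by the factor $N(\alpha_0)/N(\alpha)$. If very different scales matter, $\delta$ can be divided among several choices of $\alpha_0$.

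### 3.2 Batch effects shared across drugs

Index hypotheses by a drug $i$ and a gene $g$. Suppose the agreement indicator $W_{ig}$ is an arbitrary function of a drug effect $U_i$ and a gene effect $U'_g$, with all effects independent. Suppose also that, for each gene, the sum of $1/a_i$ over the drugs rejecting that gene is at most one. This holds, for instance, when all drugs reject the same $d\ge m$ genes.

The matrix of probe probabilities then has row sums one and column sums at most one. By the Birkhoff–von Neumann theorem, it is a mixture of assignments of distinct genes to the drugs. Using this mixture as the probe makes the bits independent given $J$, so $D_*=0$. The band for independent subexperiments therefore applies unchanged. For a single sum, this is akin to the fractional covers of Janson [2004].

In contrast, $D_\chi$ can be enormous in this model. If $W_{ig}=U_g'$ for $d$ fair bits, the $m$ drug totals coincide, and even their $\chi^2$ divergence is at least $2^{d(m-2)}$.

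## 4 Discussion

The threshold in a reproducibility analysis can be chosen after seeing the validation replicate, and Theorems 1 and 2 identify the price of doing so.

Three limitations remain. The constant 5.76 is not claimed to be optimal, and we prove domination of Inequality 1 only at confidence levels of at least 95%. Theorem 2 is exact only as $x\to\infty$, and only for $D_\chi$ rather than $D_*$. Finally, as in the original theorem, a bound on the divergence must be assumed.

That assumption must involve more than the subexperiment totals at $\alpha_0$. If every subexperiment consists of the same pair $(B,1-B)$, with all first coordinates ranked first, then the totals are constant while the intermediate errors do not concentrate.

## References

S. G. Bobkov, F. Götze, and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7:439–451, 2001.

K. P. Choi and M. J. Klass. Some best possible prophet inequalities for convex functions of sums of independent variates and unordered martingale difference sequences. *Annals of Probability*, 25:803–811, 1997.

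V. H. de la Peña, R. Ibragimov, and S. Sharakhmetov. Characterizations of joint distributions, copulas, information, dependence and decoupling, with applications to time series. arXiv:math/0611166, 2006.

A. R. Esposito and M. Mondelli. Concentration without independence via information measures. arXiv:2303.07245, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24:234–248, 2004.

J. Loper, R. Barton, M. Subramaniam, M. Dhainaut, and J. Regier. Quantifying the reproducibility of cell-perturbation experiments. Preprint, 2022.

J. Loper and J. Regier. Model-free error assessment for breadth-first studies, with applications to cell-perturbation experiments. arXiv:2208.01745, version of June 2024.

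C. M. Newman and A. L. Wright. An invariance principle for certain dependent sequences. *Annals of Probability*, 9:671–675, 1981.

I. Pinelis. On normal domination of (super)martingales. *Electronic Journal of Probability*, 11, 2006. arXiv:math/0512382.

I. Pinelis. An asymptotically Gaussian bound on the Rademacher tails. *Electronic Journal of Probability*, 17, 2012. arXiv:1007.2137.

G. R. Shorack and J. A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

A. H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability*, 8:814–827, 1980.

## A Proof of Lemma 1

(a) By convexity, we may assume $X_i$ is supported on the endpoints of its interval. Maximizing over the probability $p$ of the upper endpoint gives, for $z>0$,

$$\log\mathbb Ee^{\lambda X_i}\le\max_p\big\{\log(1-p+pe^{2z})-2pz\big\}=z\coth z-1+\log\frac{\sinh z}{z}.$$

We have $z\coth z-1\le z^2/3$. With $w=z^2/\pi^2$, Euler's product gives

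$$\log\frac{\sinh z}z=\sum_{k\ge1}\log\Big(1+\frac w{k^2}\Big)\le\frac{z^2}6-\big(w-\log(1+w)\big).$$

The claim follows from $w-\log(1+w)\ge\min\{w,w^2\}/4$.

(b) We may assume $x$ is large. Let $X=\sum_iX_i$, $\Lambda(u)=\log\mathbb Ee^{uX}$, and $\Delta=x^2/2-\Lambda(x)\ge0$. If $\Delta>2\log x$, the Chernoff bound $e^{-x^2/2-\Delta}$ is already below $Q(x)$. So assume $\Delta\le2\log x$.

Let $\Gamma=\sum_is_i^3$. By (a), the indices with $xs_i\le1$ have $\sum s_i^4\le\Delta/(c_1x^4)$, and the others have $\sum s_i^2\le\Delta/(c_1x^2)$. Using Cauchy–Schwarz on the first group,

$$\Gamma\le(\Delta/c_1)^{1/2}x^{-2}+(\Delta/c_1)^{3/2}x^{-3}=O(\sqrt\Delta/x^2).$$

Under any exponential tilt, the third absolute central moment of $X_i$ is at most $2s_i^3$. Hence $|\Lambda'''|\le2\Gamma$, and

$$\frac{x^2}2-\Delta=\int_0^x(x-u)\Lambda''(u)\,du\le\frac{x^2}2\big(\Lambda''(x)+2x\Gamma\big).$$

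So $\Lambda''(x)\ge1-O(\sqrt\Delta/x)$.

Tilt by $e^{xX}$. By the Berry–Esseen theorem, the tilted law of $X$ is within Kolmogorov distance $O(\Gamma)$ of a normal law with variance $\Lambda''(x)$. The function $u\mapsto e^{-x(u-x)}\mathbf 1\{u\ge x\}$ has integral $1/x$ and total variation 2. Bounding the normal density by its maximum, we obtain

$$\mathbb P(X\ge x)\le e^{-x^2/2-\Delta}\Big(\frac1{x\sqrt{2\pi\Lambda''(x)}}+O(\Gamma)\Big)\le\frac{\varphi(x)}xe^{-\Delta}\big(1+O(\sqrt\Delta/x)\big).$$

Since $\sqrt\Delta e^{-\Delta}\le1$ and $\varphi(x)/x\le(1+x^{-2})Q(x)$, the claim follows. □

## B Proof of Lemma 2

In this appendix, $M$ is the maximum of the partial sums of $X_1,\dots,X_m$, and $M'$ is the corresponding maximum for $X_2,\dots,X_m$. Thus $M=(X_1+M')_+$, and

$$\mathbb E(M-c)_+=\mathbb E\big(M'-(c-X_1)\big)_+\qquad(c\ge0).\tag{6}$$

We use induction for large $c$ and a direct estimate for small $c$. This follows the method of Bobkov et al. [2001] for Rademacher tails.

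### B.1 The expected maximum

Let $X=\sum_iX_i$. From $\mathbb EM^2\le\mathbb EX_1^2+\mathbb EM'^2$, induction gives the known bound $\mathbb EM^2\le\mathbb EX^2$ [cf. Newman and Wright, 1981]. The variable $\bar M=M-X$ is the maximum for the sequence $-X_m,\dots,-X_1$, so it obeys the same bound. Therefore

$$(2\,\mathbb EM)^2\le\mathbb E(M+\bar M)^2=2\,\mathbb EM^2+2\,\mathbb E\bar M^2-\mathbb EX^2\le3\,\mathbb EX^2\le3\sigma^2.\tag{7}$$

### B.2 A fifth-moment bound

We first check that

$$(b+\sqrt3/2)^5\le1.6\,\mathbb E(Z+b)_+^5\qquad(b\ge0).\tag{8}$$

For $b\le1/2$, the left side is below $4.8$ and the right side is at least $1.6\cdot8/\sqrt{2\pi}>5$. For $b\ge1/2$, use $\mathbb E(Z+b)_+^5\ge b^5+10b^3+15b$ and $(\sqrt3/2)^5\le0.975b$. Comparing coefficients, the right side minus the left is at least

$$b\,\big[\,0.6(b^2-3.65b-1)^2+1.7b^2-10.9b+19.6\,\big].$$

This is positive because $10.9^2<4(1.7)(19.6)$.

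Let $\kappa=4^4/5^5$, so that $y_+\le\kappa u^{-4}(y+u)_+^5$ for all real $y$ and $u>0$. We claim that

$$\mathbb E(M-c)_+\le1.6\,\kappa u^{-4}\,\mathbb E(\sigma Z+u-c)_+^5\qquad(c\in\mathbb R,\ u>0).\tag{9}$$

The case $m=0$ is immediate. For $m\ge1$ and $c<0$, Inequality 7 bounds the left side by $\sqrt3\sigma/2-c\le\kappa u^{-4}(\sqrt3\sigma/2+u-c)^5$, and Inequality 8 applies.

For $c\ge0$, use Equation 6 and the induction hypothesis, and then replace $X_1$ by an independent normal variable. The replacement is justified by Theorem 2.1 of Pinelis [2006]: a mean-zero variable $X_1$ confined to an interval of length $2s$ satisfies $\mathbb E(X_1-t)_+^5\le\mathbb E(sZ-t)_+^5$ for all real $t$. This proves Inequality 9.

### B.3 The range $c\le2.31\sigma$

Scale so that $\sigma=1$. Inequality 9 says that $\mathbb E(M-c)_+\le1.6\Psi(c)$, where

$$\Psi(c)=\min_{b<c}\frac{\kappa L_5(b)}{(c-b)^4}.$$

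We show that $\Psi/L_1$ is nondecreasing. Let $r_k=-L_k/L_k'=L_k/(kL_{k-1})$. Integration by parts gives $r_k'(b)=kr_k(b)^2+br_k(b)-1$, and log-concavity gives $r_k'\le0$.

Any minimizer $b$ satisfies $c=b+4r_5(b)$. The minimized expression is jointly convex in $(b,c)$, so $\Psi$ is convex. A smooth function touches $\Psi$ from above at each point, so $\Psi$ is differentiable, with $\Psi'(c)/\Psi(c)=-4/(c-b)=-1/r_5(b)$. It therefore suffices to prove that

$$d(b)=r_5(b)-r_1\big(b+4r_5(b)\big)\ge0 .$$

Evaluating $r_5$ at $b$ and $r_1$ at $c=b+4r_5(b)$, we have $r_5'=r_5^2+cr_5-1$ and $r_1'=r_1^2+cr_1-1$. Hence

$$d'=r_5'-r_1'-4r_1'r_5'\le(r_5+r_1+c)\,d .$$

The coefficient is positive, since $r_1+c=\varphi(c)/Q(c)$. If $d(b_0)<0$, then $d(b)\le d(b_0)$ for all $b\ge b_0$. This is impossible, because $d(b)\ge-r_1(c)\to0$ as $b\to\infty$.

Now take $b=0.9$ in $\Psi(2.31)$. The formulas

$$L_1(c)=\varphi(c)-cQ(c),\qquad L_5(b)=(b^4+9b^2+8)\varphi(b)-(b^5+10b^3+15b)Q(b)$$

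give $L_1(2.31)>0.003555$ and $L_5(0.9)<0.3078$. Thus, for $c\le2.31$,

$$\frac{\Psi(c)}{L_1(c)}\le\frac{0.08192\times0.3078}{1.41^4\times0.003555}<1.8 .$$

Since $1.6\times1.8=2.88$, the lemma holds in this range.

### B.4 The range $c>2.31\sigma$

We use induction on $m$, the case $m=0$ being trivial. Scale so that $\sigma=1$. Let $Y$ equal $2q$ with probability $p$ and $-2p$ with probability $q=1-p$, independently of $Z$. By Equation 6 and the induction hypothesis, it suffices to show that

$$A(s)=\mathbb E\big(sY+\sqrt{1-s^2}\,Z-c\big)_+$$

is nonincreasing on $[0,1]$. By continuity we may take $s<1$. Let

$$w=\frac s{\sqrt{1-s^2}},\qquad\gamma=\frac{c-s(q-p)}{\sqrt{1-s^2}}\ge c\sqrt{1+w^2}-w .$$

Cauchy–Schwarz gives $(w+\sqrt{4+w^2})^2\le\frac{16}3(1+w^2)$. Since $c^2>16/3$, it follows that $\gamma\ge\sqrt{4+w^2}$. Differentiating,

$$A'(s)=2pq\int_{\gamma-w}^{\gamma+w}\varphi(u)\,du-w\big[p\,\varphi(\gamma-w)+q\,\varphi(\gamma+w)\big].$$

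By Cauchy–Schwarz again, the bracket is at least $pq\big(\sqrt{\varphi(\gamma-w)}+\sqrt{\varphi(\gamma+w)}\big)^2$. Hence $A'(s)\le-4pq\,\varphi(\gamma)E(w)$, where

$$E(y)=ye^{-y^2/2}\cosh^2(\gamma y/2)-\int_0^ye^{-u^2/2}\cosh(\gamma u)\,du .$$

Hold $\gamma$ fixed, and put $\zeta=\gamma y/2$ and $t=\tanh\zeta$. Then $E(0)=0$ and

$$E'(y)=e^{-y^2/2}\cosh^2\zeta\;\big(2\zeta t-t^2-y^2\big).$$

For $0\le y\le w$, the bound $\gamma^2\ge4+y^2$ gives $r=\sqrt{1+\zeta^2}\ge1+y^2/2$. Since $\zeta/r\le t\le\zeta$,

$$2\zeta t-t^2\ge\frac{(r^2-1)(2r-1)}{r^2}\ge2(r-1)\ge y^2 .$$

So $E(w)\ge0$ and $A'(s)\le0$. □
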